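\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\impl}{\supset}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\sol}[2]{\Sol(\seq{#1}{#2})}
\newcommand{\gfp}{\mathsf{gfp}\,}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\clR}{\widehat{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Finitary Representation of Implicational Proof Search\\
by a Single Coinduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esp\'{\i}rito Santo, Matthes and Pinto describe the solution space of a
sequent of intuitionistic implicational logic by a B\"ohm forest, a possibly
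infinite lambda-term with finite sums. Their main theorem says that, when sums
are read as sets, this forest is denoted by a finite term with fixed points.
We give a short, self-contained proof of that theorem. The term is defined by
a recursion that visibly terminates, and it is verified by one bisimulation up
to co-contraction. The proof needs no termination lemma, no prior result on
co-contraction of solution spaces, no induction over terms and environments,
and no uniqueness of fixed points.
\end{abstract}

\section{Introduction}

Proof search in intuitionistic implicational logic may go on forever, but it
eventually stops meeting anything new. Only subformulas of the initial sequent
occur, so a long enough branch returns to an earlier goal with the same
formulas as hypotheses. This is all one needs to decide provability.
Describing \emph{all} proofs is harder: on the second visit a hypothesis may
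have more names than on the first, and different names give different proofs.

Esp\'{\i}rito Santo, Matthes and Pinto \cite{EMP13} record the whole search
from a sequent $\sigma$ in a B\"ohm forest $\Sol(\sigma)$. They account for
the additional names by an operation on forests called \emph{co-contraction},
which they build into the semantics of a calculus of finite terms with fixed
points. Their main result is that every $\Sol(\sigma)$ is the value of such a
term, provided sums are read as sets. We prove it again here, for the same
calculus and the same semantics (Theorem~\ref{thm:main}).

The original proof has three parts. A coinduction relates $\Sol$ to
co-contraction, an induction shows that the construction of the term stops,
and a second induction identifies the value of the term by uniqueness of fixed
points. The later simplification in \cite{EMP19} reorganises the third part
and keeps the other two.

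We rely instead on one local observation. The solution space is the forest
that offers, at each atomic goal, exactly the hypotheses applicable to that
goal. The finite term offers them by construction. And if \emph{any} forest
offers them at its root, then so do its co-contractions, in the enlarged
context. So it does not matter how many co-contractions accumulate as we go
round the loops of the term, and we never have to compute their combined
effect.

Section~\ref{sec:background} gives the definitions needed to state the
theorem. Section~\ref{sec:coinductive} turns the observation into a
coinduction principle. Section~\ref{sec:finitary} constructs the term and
applies the principle to it. Earlier work is discussed in
Section~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

The notions of this section come from \cite{EMP13}. None of the lemmas or
theorems of that paper will be used.

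Formulas $A,B,C$ are built from atoms $p,q$ with $\impl$. Each formula has a
unique form $B_1\impl\cdots\impl B_k\impl p$ with $k\geq0$, abbreviated
$\vec B\impl p$, and we call $p$ its \emph{target}. A context $\Gamma$ is a
finite set of declarations $x:A$ of distinct variables. We write $\Gamma(x)$
for the formula declared for $x$, and $|\Gamma|$ for the set of all formulas
declared in $\Gamma$. The notation $\Gamma,x:A$ presupposes
$x\notin\dom(\Gamma)$. The letters $\sigma,\tau$ range over sequents
$\seq\Gamma C$; a sequent is \emph{atomic} if its goal $C$ is an atom.

\emph{B\"ohm forests} $M$ (briefly, forests) and their summands $E$ are
generated coinductively by
\[
M ::=_{co} \lambda x^A.M \mid E_1+\cdots+E_n
\qquad\qquad
E ::=_{co} y\tuple{M_1,\ldots,M_k}
\qquad\qquad(n,k\geq0).
\]
The variable $y$ is the \emph{head} of the summand $y\tuple{M_j}_j$. Bound
variables may be renamed. As usual for infinite terms with binders
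\cite{KPSV13}, a forest has finitely many free variables, so that fresh ones
are available. Sums are read as sets, as in the main theorem of \cite{EMP13}.
Thus two forests are equal when some \emph{bisimulation} relates them, where a
bisimulation is a relation in which any two related forests are
\begin{itemize}
\item abstractions $\lambda x^A.M$ and $\lambda x^A.M'$ with $M$ related to
$M'$, or
\item sums such that each summand of either one is matched by a summand of the
other, with the same head and componentwise related arguments.
\end{itemize}

\begin{definition}[Solution space]\label{def:sol}
The forest $\Sol(\sigma)$ is defined corecursively by
\[
\sol\Gamma{A\impl B}=\lambda x^A.\sol{\Gamma,x:A}B,
\qquad
\sol\Gamma p=\sum_{(y:\vec B\impl p)\in\Gamma}y\tuple{\sol\Gamma{B_j}}_j .
\]
\end{definition}

\begin{definition}[Co-contraction]\label{def:cocontr}
Write $\Gamma\leq\Gamma'$ if $\Gamma\subseteq\Gamma'$ and
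$|\Gamma|=|\Gamma'|$. In that case $[\Gamma'/\Gamma]$ is defined corecursively
by the following clauses, in which nested sums are flattened:
\begin{align*}
{[\Gamma'/\Gamma]}(\lambda x^A.M)
 &=\lambda x^A.[\Gamma',x:A\,/\,\Gamma,x:A]M
 &&(x\notin\dom(\Gamma')),\\
{[\Gamma'/\Gamma]}\textstyle\sum_iE_i
 &=\textstyle\sum_i[\Gamma'/\Gamma]E_i,\\
{[\Gamma'/\Gamma]}(y\tuple{M_j}_j)
 &=\textstyle\sum_{(w:\Gamma(y))\in\Gamma'}w\tuple{[\Gamma'/\Gamma]M_j}_j
 &&(y\in\dom(\Gamma)),\\
{[\Gamma'/\Gamma]}(y\tuple{M_j}_j)
 &=y\tuple{[\Gamma'/\Gamma]M_j}_j
 &&(y\notin\dom(\Gamma)).
\end{align*}
If $\sigma=(\seq\Gamma C)$ and $\sigma'=(\seq{\Gamma'}C)$ with
$\Gamma\leq\Gamma'$, we write $\sigma\leq\sigma'$, and $[\sigma'/\sigma]$
stands for $[\Gamma'/\Gamma]$.
\end{definition}

\emph{Finitary terms} are generated inductively by
\[
N ::= \lambda x^A.N \mid \gfp X^\sigma.E_1+\cdots+E_n \mid X^\sigma
\qquad\qquad
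E ::= y\tuple{N_1,\ldots,N_k},
\]
where $X$ is a \emph{fixpoint variable} and $\sigma$ is atomic. The binder
$\gfp X^\tau$ binds the occurrences $X^\sigma$ with $\tau\leq\sigma$ in its
scope. A term is \emph{closed} if it has no free fixpoint variables.

\begin{definition}[Interpretation]\label{def:sem}
An \emph{environment} $\xi$ assigns forests to finitely many annotated
variables $X^\tau$, with at most one annotation for each $X$. Put
\begin{align*}
\sem{\lambda x^A.N}_\xi&=\lambda x^A.\sem N_\xi,\\
\sem{y\tuple{N_j}_j}_\xi&=y\tuple{\sem{N_j}_\xi}_j,\\
\sem{X^\sigma}_\xi&=[\sigma/\tau]\,\xi(X^\tau)
  \qquad\text{if $X^\tau\in\dom(\xi)$ and $\tau\leq\sigma$},
\end{align*}
and let $\sem{\gfp X^\tau.\sum_iE_i}_\xi$ be the solution $M$ of the guarded
equation
\begin{equation}\label{eq:fix}
M=\textstyle\sum_i\sem{E_i}_{\xi\cup[X^\tau\mapsto M]}.
\end{equation}
For closed $N$, we write $\sem N$ for its value in the empty environment.
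\end{definition}

If the side condition for $X^\sigma$ fails, a default value is taken; this
will never happen below. All we shall use about the value of a
$\mathsf{gfp}$-term is that it satisfies \eqref{eq:fix}.

\section{Coinductive characterisation of solution spaces}
\label{sec:coinductive}

A \emph{pair} $(M,\sigma)$ consists of a forest and a sequent. We first say
what it means for the top layer of $M$ to be right for $\sigma$.

\begin{definition}[Unfolding]\label{def:unfold}
A pair $(M,\seq\Gamma C)$ \emph{unfolds into} a set $Q$ of pairs if one of the
following holds.
\begin{enumerate}
\item $C=A\impl B$ and $M=\lambda x^A.M'$, with
$(M',\seq{\Gamma,x:A}B)\in Q$.
\item $C=p$ and $M$ is a sum such that
 \begin{enumerate}
 \item each summand has the form $y\tuple{M_1,\ldots,M_k}$, with
 $(y:B_1\impl\cdots\impl B_k\impl p)\in\Gamma$ and
 $(M_j,\seq\Gamma{B_j})\in Q$ for all $j$;
 \item each variable of $\Gamma$ whose formula has target $p$ is the head of
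 some summand.
 \end{enumerate}
\end{enumerate}
\end{definition}

For a set $R$ of pairs, let $\clR$ be the least set that contains $R$ and is
closed under
\begin{itemize}
\item \emph{renaming}: swap two variables throughout both components of a
pair;
\item \emph{co-contraction}: pass from $(M,\sigma)$ to
$([\sigma'/\sigma]M,\sigma')$, for any $\sigma'$ with $\sigma\leq\sigma'$.
\end{itemize}

\begin{lemma}[Coinduction up to co-contraction]\label{lem:upto}
If every pair in $R$ unfolds into $\clR$, then $M=\Sol(\sigma)$ for all
$(M,\sigma)\in\clR$.
\end{lemma}

\begin{proof}
Let $P$ be the set of pairs that unfold into $\clR$. It contains $R$, and it
is closed under renaming because $\clR$ is. To see that it is closed under
co-contraction, let $(M,\seq\Gamma C)\in P$ and $\Gamma\leq\Gamma'$.

Case $C=A\impl B$. Here $M=\lambda x^A.M'$ with
$(M',\seq{\Gamma,x:A}B)\in\clR$. Swapping $x$ with a fresh variable, we may
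assume $x\notin\dom(\Gamma')$. Then $[\Gamma'/\Gamma]M=\lambda x^A.M''$ with
$M''=[\Gamma',x:A\,/\,\Gamma,x:A]M'$, and $(M'',\seq{\Gamma',x:A}B)\in\clR$ by
closure under co-contraction.

Case $C=p$. Co-contraction replaces each summand $y\tuple{M_j}_j$ of $M$,
where $\Gamma(y)=\vec B\impl p$, by the summands
$w\tuple{[\Gamma'/\Gamma]M_j}_j$ with $(w:\vec B\impl p)\in\Gamma'$. They
satisfy (a) for $\Gamma'$, since
$([\Gamma'/\Gamma]M_j,\seq{\Gamma'}{B_j})\in\clR$. For (b), let
$(w:\vec B\impl p)\in\Gamma'$. As $|\Gamma'|=|\Gamma|$, some variable $y$ of
$\Gamma$ has the same formula. This $y$ is the head of a summand of $M$, so
$w$ is the head of a summand of $[\Gamma'/\Gamma]M$.

Hence $\clR\subseteq P$, that is, every pair in $\clR$ unfolds into $\clR$.
Comparing Definition~\ref{def:unfold} with Definition~\ref{def:sol}, we see
that $\{(M,\Sol(\sigma))\mid(M,\sigma)\in\clR\}$ is a bisimulation: clause~1
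matches the abstractions, (a) matches each summand of $M$ with one of
$\Sol(\sigma)$, and (b) ensures that every summand of $\Sol(\sigma)$ is
matched in this way.
\end{proof}

\section{Finitary representation of solution spaces}\label{sec:finitary}

\subsection{The finitary term}

Fix a sequent $\sigma_0$, and let $\mathcal A$ be the finite set of
subformulas of its goal and hypotheses. A sequent is \emph{over} $\mathcal A$
if its goal and hypotheses lie in $\mathcal A$. The \emph{state} of an atomic
sequent $\sigma=(\seq\Gamma p)$ is $|\sigma|=(|\Gamma|,p)$. Let $W$ be the
finite set of states of atomic sequents over $\mathcal A$, and choose distinct
fixpoint variables $X_s$ for $s\in W$.

\begin{definition}\label{def:F}
For $U\subseteq W$ and sequents over $\mathcal A$, define
\[
F_U(\seq\Gamma{A\impl B})=\lambda x^A.F_U(\seq{\Gamma,x:A}B)
\]
and, for $\sigma=(\seq\Gamma p)$ with state $s$,
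\[
F_U(\sigma)=
\begin{cases}
\gfp X_s^\sigma.\displaystyle\sum_{(y:\vec B\impl p)\in\Gamma}
   y\tuple{F_{U\setminus\{s\}}(\seq\Gamma{B_j})}_j&\text{if }s\in U,\\[3ex]
X_s^\sigma&\text{if }s\notin U.
\end{cases}
\]
Finally, put $N_{\sigma_0}=F_W(\sigma_0)$.
\end{definition}

The recursive calls stay over $\mathcal A$, which is closed under subformulas.
Each call either shrinks $U$, or keeps $U$ and shortens the goal. So
$N_{\sigma_0}$ is a finite term, computable from $\sigma_0$.

A \emph{node} is an occurrence of a term in $N_{\sigma_0}$; summands do not
count as nodes. Each node $u$ is the result of one call $F_U(\sigma)$, and we
write $\sigma_u$ for the sequent of that call.

\begin{lemma}[Binding]\label{lem:binding}
In $N_{\sigma_0}$, no binder of $X_s$ lies inside another binder of $X_s$.
Every node $u=X_s^{\sigma_u}$ lies inside a node
$v=\gfp X_s^{\sigma_v}.\sum_iE_i$, and $\sigma_v\leq\sigma_u$. In particular,
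$N_{\sigma_0}$ is closed.
\end{lemma}

\begin{proof}
On a path from the root, $s$ belongs to $U$ until a binder of $X_s$ is passed,
and never afterwards. So no second binder of $X_s$ follows, and the variable
$X_s$ appears only below such a binder. Contexts only grow along the path, and
$|\sigma_v|=s=|\sigma_u|$. Hence $\sigma_v\leq\sigma_u$.
\end{proof}

\begin{example}
Let $\Gamma_0=\{f:(p\impl p)\impl p\}$, $\Gamma_1=\Gamma_0,x:p$ and
$\Gamma_2=\Gamma_1,y:p$, and put $\sigma_i=(\seq{\Gamma_i}p)$. The sums in
\[
\Sol(\sigma_0)=
f\tuple{\lambda x^p.\,x+f\tuple{\lambda y^p.\,x+y+f\tuple{\cdots}}}
\]
grow without bound. However, $|\sigma_2|=|\sigma_1|$, so with
$X=X_{|\sigma_0|}$ and $Y=X_{|\sigma_1|}$ we get
\[
N_{\sigma_0}=\gfp X^{\sigma_0}.\,
f\tuple{\lambda x^p.\,\gfp Y^{\sigma_1}.\,x+f\tuple{\lambda y^p.Y^{\sigma_2}}}.
\]
The value $M$ of the inner fixed point satisfies
$M=x+f\tuple{\lambda y^p.[\Gamma_2/\Gamma_1]M}$. To go round the loop again,
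we rename the bound variable $y$ to $z$ and find
\[
[\Gamma_2/\Gamma_1]M=x+y+
f\tuple{\lambda z^p.\,[\Gamma_2,z:p\,/\,\Gamma_1,z:p]\,
[\Gamma_1,z:p\,/\,\Gamma_1]M}.
\]
Each round adds a renaming and a co-contraction. These are the two operations
that $\clR$ absorbs.
\end{example}

\subsection{Equivalence of the representations}

\begin{theorem}[Equivalence]\label{thm:main}
For every implicational sequent $\sigma_0$, the finitary term $N_{\sigma_0}$
is closed and, with sums read as sets, $\sem{N_{\sigma_0}}=\Sol(\sigma_0)$.
\end{theorem}

\begin{proof}
Closedness is part of Lemma~\ref{lem:binding}. Going down from the root, give
each node $u$ the value $M_u=\sem u_{\xi_u}$, where $\xi_u$ consists of the
assignments $X_s^{\sigma_v}\mapsto M_v$ for the nodes
$v=\gfp X_s^{\sigma_v}.\sum_iE_i$ strictly above $u$. By
Lemma~\ref{lem:binding}, $\xi_u$ is an environment, and
Definition~\ref{def:sem} gives
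\begin{align}
M_u&=\lambda x^A.M_{u'}
 &&\text{if }u=\lambda x^A.u',\label{eq:lam}\\
M_u&=\textstyle\sum_y y\tuple{M_{u_{y,j}}}_j
 &&\text{if }u=\gfp X_s^{\sigma_u}.\textstyle\sum_y y\tuple{u_{y,j}}_j,
 \label{eq:gfp}\\
M_u&=[\sigma_u/\sigma_v]M_v
 &&\text{if $u$ is a fixpoint variable with binder $v$}.\label{eq:var}
\end{align}
Let $R=\{(M_u,\sigma_u)\mid\text{$u$ is a node other than a fixpoint
variable}\}$. By \eqref{eq:var}, the set $\clR$ contains $(M_u,\sigma_u)$ for
\emph{every} node $u$.

It follows that every pair in $R$ unfolds into $\clR$. Indeed, by
Definition~\ref{def:F}, in \eqref{eq:lam} we have
$\sigma_u=(\seq\Gamma{A\impl B})$ and $\sigma_{u'}=(\seq{\Gamma,x:A}B)$. In
\eqref{eq:gfp} we have $\sigma_u=(\seq\Gamma p)$, the sum ranges over all
$(y:\vec B\impl p)\in\Gamma$, and $\sigma_{u_{y,j}}=(\seq\Gamma{B_j})$.

By Lemma~\ref{lem:upto}, $M_u=\Sol(\sigma_u)$ for every node $u$. At the root,
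this is the claim.
\end{proof}

\subsection{Two variants}

The proof of the main theorem is complete. The same argument covers two other
interpretations found in the literature.

\paragraph{The Horn case.}
Suppose that $\sigma_0$ is atomic and that all its hypotheses have the form
$q_1\impl\cdots\impl q_k\impl p$. For such sequents,
\cite[Theorem~15]{EMP13} uses unannotated fixpoint variables, with
$\sem X_\xi=\xi(X)$. Erase the annotations of $N_{\sigma_0}$. Every goal met in
Definition~\ref{def:F} is now an atom, so the context never changes. Hence a
variable $u$ with binder $v$ has $\sigma_u=\sigma_v$, and \eqref{eq:var} is
replaced by $M_u=M_v$. Thus $(M_u,\sigma_u)\in R$, and the rest of the proof is
unchanged.

\paragraph{The later co-contraction.}
In \cite[Section~2.3]{EMP19}, the operation $[\Gamma'/\Gamma]$ passes under
$\lambda$ without extending the two contexts. It replaces a head
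$y\in\dom(\Gamma)$ by $y$ itself and by the variables of
$\Gamma'\setminus\Gamma$ that have the same formula. For this operation,
define $\clR$ by closure under renaming and under
\[
(M,\seq{\Gamma,\Theta}C)\ \longmapsto\
([\Gamma'/\Gamma]M,\seq{\Gamma',\Theta}C)
\qquad(\Gamma\leq\Gamma',\ \dom(\Theta)\cap\dom(\Gamma')=\emptyset).
\]
In the first case of the proof of Lemma~\ref{lem:upto}, the fresh declaration
$x:A$ now joins $\Theta$. In the second case, every old head is kept, and every
variable of $\Gamma'\setminus\Gamma$ with target $p$ arises from a head in
$\Gamma$ with the same formula. The arguments remain in $\clR$ by the displayed
rule. So the lemma still holds, and Theorem~\ref{thm:main} follows as before,
with $\Theta$ empty in \eqref{eq:var}.

\section{Conclusion}\label{sec:conclusion}

We have derived the finitary representation of implicational solution spaces
from two facts: there are finitely many states, and co-contraction preserves
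the correctness of one layer of a forest.

The theorem is due to Esp\'{\i}rito Santo, Matthes and Pinto
\cite[Theorem~24]{EMP13}, and our states are their stripped sequents. Up to the
names of bound variables, $N_{\sigma_0}$ is also their term: since contexts
grow along a branch, the test in their Definition~22 succeeds exactly when the
current state has been met before, that is, when it has left $U$. Recursion on
$U$ replaces the invariant and the induction of their termination proof
(Lemma~23). The matching of heads in our Lemma~\ref{lem:upto} is the
calculation that they perform on solution spaces to prove
$\Sol(\sigma')=[\sigma'/\sigma]\Sol(\sigma)$ for $\sigma\leq\sigma'$
(Lemma~20). Our point is that this calculation, once made for arbitrary
forests, proves the whole theorem. Their subsequent induction, with its appeal
to unique solutions of equations involving co-contraction, is then not needed.
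Their Lemma~20 is itself the instance of Lemma~\ref{lem:upto} in which $R$
consists of all pairs $(\Sol(\sigma),\sigma)$.

The simplest earlier proof known to us is that of the same authors in
\cite[Section~3.1]{EMP19}. It introduces a second semantics, in which
$X^\sigma$ means $\Sol(\sigma)$ by definition, and for which equivalence is an
easy induction. To return to the interpretation of Definition~\ref{def:sem},
it uses a notion of proper term and a further induction. That step rests on
the co-contraction lemma and on uniqueness of fixed points, and termination of
the construction is still required separately. These authors also give a
journal treatment of their approach \cite{EMP21a} and an extension to
polarized logic \cite{EMP21b}. Our detailed comparison is with
\cite{EMP13,EMP19} only.

The general techniques we use are known. Lemma~\ref{lem:upto} is an up-to
technique in the sense of Sangiorgi \cite{San98}; see Bonchi et al.\
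\cite{BPPR14} for an abstract account. Using one fixpoint variable per state
and recursing on the unused states is the folklore translation of finite
automata into fixed-point terms. Regarding a variable and its binder as the
ends of a back edge is familiar from cyclic proofs \cite{Bro06}. The
regularity of proof search when contexts are sets of formulas goes back to
Kleene, as Dowek and Jiang recall \cite{DJ09}. It underlies their grammars of
proof schemes, and the earlier ones of Takahashi, Akama and Hirokawa
\cite{TAH96} and of Broda and Damas \cite{BD01}. Such schemes identify the
hypotheses of equal type, and the actual proof terms are recovered in a second
stage. We know of no earlier use of an up-to argument for the present theorem.

Lemma~\ref{lem:upto} does not depend on the subformula property, which serves
only to obtain a finite closed term. It would be natural to look for its
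analogues in logics with more connectives, starting with that of
\cite{EMP21b}. We have not done so here.

\end{document}
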